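\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\avv}[1]{\left\langle\!\left\langle #1\right\rangle\!\right\rangle}

\begin{document}
\title{Distributed Join-the-Idle-Queue with Token Exchange at Rate Two Is Asymptotically Insensitive at Every Load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay formulas for distributed Join-the-Idle-Queue (JIQ) presume that the fraction of empty I-queues in a large system stays constant. With general service times the system is not monotone, and this fraction might oscillate. We study distributed JIQ with delete requests, $N$ servers and $N/r$ schedulers, in which each idle server also moves to a random I-queue at rate $\nu$ per mean service time. For $\nu\ge2$, we prove that the steady state converges to the mean-field equilibrium for every load $\lambda<1$, every $r$ and every service distribution with finite mean. The servers become independent, the I-queue distribution depends on service times only through their mean, and response times follow an explicit M/G/1 law. For the algorithm without exchange ($\nu=0$), we prove the same whenever $(1+r)^2(1-\lambda)\le\lambda\ln2$. The case $\nu=0$ at moderate loads remains open.
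\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

Large cloud services spread incoming tasks over many schedulers. Under distributed Join-the-Idle-Queue (JIQ) \cite{Lu}, an idle server leaves a token in the I-queue of one scheduler. A scheduler spends a token on a new task if it has one, and otherwise picks a server at random. No task has to wait for a probe.

Wang, Feng and Cheng \cite{WFC} added delete requests, which withdraw the token of a server that receives a randomly routed task. For exponential service they derived the queue-length tail $\hat p_0^{\,i-1}\lambda^i$ and the mean response time $1/(1-\lambda\hat p_0)$, where $\hat p_0$ is the fraction of empty I-queues. Their derivation assumes independent servers, and they identify global convergence of the mean-field dynamics as the missing step toward a proof.

Real service times are rarely exponential. One of the main attractions of JIQ is the prediction of \cite{Lu} that this does not matter: I-queue occupancy should be \emph{insensitive}, depending on the service distribution only through its mean. Mitzenmacher \cite{Mit} left the analysis for general service times as an open problem.

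The difficulty is a feedback loop with delay. Empty I-queues send tasks to busy servers, which lengthens busy periods, which changes the later supply of tokens. Computing a fixed point does not show that this loop settles down. The monotone couplings available for exponential service fail for general service, for instance when all tasks have the same size.

\subsection{Contributions}

We study the algorithm of \cite{WFC} together with the token exchange mechanism of \cite{BBL}: each token moves to a random I-queue at rate $\nu\ge0$. Time is measured in mean service times.

Our first contribution is a proof of asymptotic independence and insensitivity \emph{at every load} when $\nu\ge2$. The constant $2$ does not depend on the load, on the ratio $r$ of servers to schedulers, or on the service distribution. We assume nothing about densities, hazard rates or higher moments. The limit of the whole response-time distribution is identified. Taking $\nu=2$ costs $2(1-\lambda)/\lambda$ exchanges per task, which vanishes at high load.

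Our second contribution concerns the unmodified algorithm, $\nu=0$. The same conclusions hold for every $r$ once $(1+r)^2(1-\lambda)\le\lambda\ln 2$. In this range, the two formulas of \cite{WFC} hold for processor-sharing servers with \emph{any} service distribution.

Both results come from one argument. We take the logarithm of the ratio between the rate at which servers become idle and the rate at which they become busy, and average it over time with a suitable weight. The servers force this average to be nonnegative. The I-queues force it to be negative unless the system is at equilibrium.

\subsection{Related Work}

Lu et al.\ \cite{Lu} predicted that JIQ divides the mean waiting time of random routing by $1+r$. Theirs is an equilibrium calculation that neglects random arrivals to idle servers. Mitzenmacher \cite{Mit} and Wang et al.\ \cite{WFC} account for such arrivals, for exponential service and without a convergence proof. Corollary~\ref{cor:delay} proves that the gain is at least $1+r$ in the regimes above.

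Rigorous steady-state limits for JIQ have mainly concerned a bounded number of schedulers. Stolyar \cite{Sto15,Sto17} proved that waiting vanishes for exponential service and, with one scheduler, for decreasing hazard rates. Foss and Stolyar \cite{FS} allow general service with one scheduler and $\lambda<1/2$. Recent results near critical load \cite{You} assume exponential service. For Power-of-$d$-Choices, Bramson, Lu and Prabhakar \cite{BLP} proved asymptotic independence under a decreasing hazard rate, at small load, or when routing compares workloads. Our setting has no such monotonicity or small load, and the probability of waiting stays positive in the limit. Token exchange was introduced in \cite{BBL} to correct unequal loads among a fixed number of schedulers.

Several tools are borrowed. Rybko and Shlosman \cite{RS} used averaging properties of time-varying M/G/1 queues to exclude oscillations in closed networks. Inequality \eqref{eq:server} is a relative entropy inequality in the spirit of \cite{MMP}. Step~2 of our main proof is modelled on the multipliers of Zames and Falb \cite{ZF}. The I-queue analysis uses a Poisson representation \cite{GC} and $L^1$ comparison with a family of equilibria, as in Kruzhkov's method \cite{Kru}.

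\subsection{Organization of the Paper}

Section~\ref{sec:model} states the model and the results, and Section~\ref{sec:mf} proves them. Section~\ref{sec:impact} examines the cost and benefit of token exchange, and Section~\ref{sec:conc} concludes. Two technical proofs are in the Appendix.

\section{System Model and Main Results}\label{sec:model}

\subsection{Distributed JIQ with Token Exchange}

There are $N$ servers and $M=N/r$ schedulers, with $r>0$ fixed. Every idle server has one token, stored in the I-queue of one scheduler.

\begin{itemize}
\item \emph{Tasks}: Arrivals are Poisson with rate $\lambda N$, where $0<\lambda<1$. Each task visits a uniformly chosen scheduler. Service times are independent copies of $S>0$, with distribution $G$ and $\E S=1$.
\item \emph{Schedulers}: A scheduler that holds tokens removes one, chosen uniformly, and sends the task to its server. A scheduler without tokens chooses uniformly among all $N$ servers. If that server is idle, it withdraws its token by a delete request.
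\item \emph{Servers}: A server works at unit speed whenever it has tasks. Its scheduling discipline is any fixed rule based on the current busy period, such as first-in first-out (FIFO) or processor sharing (PS). On becoming idle, it places its token in a uniformly chosen I-queue.
\item \emph{Token exchange}: Each idle server, at exponential rate $\nu\ge0$, moves its token to a uniformly chosen I-queue.
\end{itemize}
For $\nu=0$ this is the distributed JIQ algorithm of \cite{WFC}.

\subsection{Main Results}

Define a distribution $\hat p$ of I-queue sizes by
\begin{equation}\label{eq:phat}
\hat p_j=\hat p_0\prod_{i=1}^{j}\frac{r\,[\lambda(1-\lambda\hat p_0)+\nu(1-\lambda)]}{\lambda r+(\lambda\hat p_0+\nu)\,i},\qquad \sum_{j\ge0}\hat p_j=1 .
\end{equation}
Section~\ref{sec:iq} shows that exactly one $\hat p_0\in(0,1)$ solves \eqref{eq:phat}. It does not involve $G$, and for $\nu=0$ it is the constant of \cite{WFC}. Put $\hat a=\lambda\hat p_0$. The \emph{limit queue} is the stationary M/G/1 queue with arrival rate $\hat a$, service distribution $G$ and the servers' discipline. Finally, set
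\begin{equation}\label{eq:nu0}
\sigma=\min\{1,(1+r)(1-\lambda)\},\qquad \bar x=\frac{\sigma}{\lambda+\sigma},\qquad \nu_0=\lambda+\sigma-2\lambda e^{-r\bar x}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $\nu\ge\nu_0$. This holds, in particular,
\begin{itemize}
\item for all $\lambda<1$ and all $r$, if $\nu\ge2$;
\item for all $\nu\ge0$, if $(1+r)^2(1-\lambda)\le\lambda\ln2$.
\end{itemize}
Then for every $G$ with mean $1$, the following hold in steady state as $N\to\infty$.
\begin{enumerate}
\item The fraction of I-queues of size $j$ converges in probability to $\hat p_j$.
\item The workloads of any fixed number of servers converge in distribution to independent variables. Each is zero with probability $1-\lambda$, and otherwise has the law of the workload of the limit queue given that it is busy.
\item The response time of a typical task converges in total variation to the response time in the limit queue.
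\item For $i\ge1$, the probability that a server holds at least $i$ tasks converges to $\hat s_i=\PP(\hat Q\ge i)/\hat p_0$, where $\hat Q$ is the length of the limit queue.
\end{enumerate}
\end{theorem}

The first special case follows from $\nu_0<1+\lambda$. In the second, $u=\sigma/\lambda$ satisfies $(1+r)u\le\ln2$ and $\bar x\le u$, so $\nu_0\le\lambda(e^u-2e^{-ru})\le0$.

\begin{table}[h]
\centering
\caption{Large-system limits when $\nu\ge\nu_0$.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & PS, any $G$ & FIFO, $\E S^2<\infty$\\
\midrule
Tail of a server, $\hat s_i$ & $\hat p_0^{\,i-1}\lambda^i$ & $\PP(\hat Q\ge i)/\hat p_0$\\ \addlinespace
Mean response time & $\dfrac1{1-\lambda\hat p_0}$ & $1+\dfrac{\lambda\hat p_0\,\E S^2}{2(1-\lambda\hat p_0)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{cor:delay}
If $\nu\ge\nu_0$, the limits in Table~\ref{tab} hold. In both columns, the limiting mean waiting time (mean response time minus one) is at most $1/(1+r)$ times that of random routing.
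\end{corollary}

\section{Mean-Field Analysis}\label{sec:mf}

We first show that every limit of the steady states is a stationary, possibly random, solution of the mean-field equations. We then show that the only such solution is constant. A prime denotes a time derivative.

\subsection{The Mean-Field Equations}

A busy server receives tasks at rate $a(t)=\lambda p_0(t)$, where $p_0(t)$ is the fraction of empty I-queues. We therefore fix a measurable path $a:\mathbb R\to[0,\lambda]$ and consider an auxiliary queue with Poisson arrivals of rate $a(t)$ and service distribution $G$. Write $\PP_a$ for its probabilities. When $a$ is random, these are computed with the path held fixed.

Let $T_s$ be the end of a busy period opened by one task at time $s$. Let $\rho(t)$ be the probability that the auxiliary queue, started at time $-\infty$, is idle at $t$. For bounded $f$, define
\[
Uf(t)=\int_{-\infty}^t f(s)\,\PP_a(T_s>t)\,ds .
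\]
Comparison with constant arrival rate $\lambda$ gives $\rho\ge1-\lambda$ and $U1\le1/(1-\lambda)$.

\begin{lemma}\label{lem:rho}
For every path $a$, we have $U(a\rho)=1-\rho$ and $U\rho=1$.
\end{lemma}

\begin{IEEEproof}
The first identity splits the event that the queue is busy according to the start of the current busy period.

For the second, let $L(s,t)$ be the idle time of the auxiliary queue in $[s,t]$. If the queue is idle at $s$, insert an extra task with lowest priority. It is served exactly during the idle time, so its busy period ends when $L(s,\cdot)$ reaches its size. With $\bar G(v)=\PP(S>v)$, this gives
\[
\rho(s)\,\PP_a(T_s>t)=\E_a\big[\mathbf 1\{\text{idle at }s\}\,\bar G(L(s,t))\big].
\]
Integrate over $s$ and substitute $v=L(s,t)$. The idle time before $t$ is infinite, so the result is $\int_0^\infty\bar G(v)\,dv=1$.
\end{IEEEproof}

The derivative of $Uf$ is $f-Bf$, where $Bf$ is the measure $\int f(s)\PP_a(T_s\in dt)\,ds$. Lemma~\ref{lem:rho} yields
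\begin{equation}\label{eq:B}
B\rho=\rho,\qquad B(a\rho)=a\rho+\rho'.
\end{equation}
Since $B$ is positive and $1-\lambda\le\rho\le1$, the first identity shows that $Bf$ has a bounded density for every bounded $f$. Thus $Uf$ is Lipschitz, even if $G$ has atoms.

Let $x(t)$ be the fraction of idle servers and $y=1-x$. Let $p(t)$ be the distribution of I-queue sizes, with tails $\bar p_j=\sum_{i\ge j}p_i$ and mean $n(t)$. Put
\[
a=\lambda p_0,\quad c=\lambda-ay,\quad b=Bc,\qquad \mu=\lambda r,\quad \delta=\nu+a,\quad \beta=r(b+\nu x).
\]
Servers become busy at rate $c$ and idle at rate $b$. An I-queue receives tokens at rate $\beta$ and tasks at rate $\mu$, and each of its tokens is withdrawn at rate $\delta$. The mean-field equations are
\begin{align}
y&=Uc,\label{eq:mf1}\\
\bar p_j'&=\beta p_{j-1}-(\mu+\delta j)p_j,\qquad j\ge1.\label{eq:mf2}
\end{align}
In particular, $x'=b-c$. A \emph{stationary solution} is a stationary random process $(x(t),p(t))_{t\in\mathbb R}$, with $0\le x\le1$ and $n\le rx$, whose paths satisfy \eqref{eq:mf1} and \eqref{eq:mf2}. A periodic orbit with a uniformly random phase would be an example.

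\begin{theorem}\label{thm:limit}
For every $\nu\ge0$, the finite system has a unique stationary distribution. Every sequence of stationary systems with $N\to\infty$ has a subsequence along which $(x^N,p^N)$ converges in distribution, in $L^1_{\rm loc}$ coordinatewise, to a stationary solution. The empirical measure of the positive workloads converges jointly, locally in measure in $t$, to
\begin{equation}\label{eq:work}
m_t=\int_{-\infty}^t c(s)\,\PP_a(W^s_t\in\cdot\,,\ T_s>t)\,ds ,
\end{equation}
where $W^s$ is the workload in the busy period opened at $s$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{apx:a}.
\end{IEEEproof}

\subsection{The Server Side}

From now on we fix a stationary solution. Constants are deterministic and depend only on $\lambda,r,\nu$ and $G$.

\begin{lemma}\label{lem:bounds}
We have $x\le\bar x$ and $n=rx$. Moreover, $x,b,c,\beta$ and $p_0$ are bounded above and below by positive constants.
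\end{lemma}

\begin{IEEEproof}
Define
\[
k(s,t)=\PP_a(\text{idle at }t\mid\text{empty at }s)-\PP_a(\text{idle at }t\mid\text{one new task at }s)
\]
and $Kf(t)=\int_{-\infty}^tf(s)k(s,t)\,ds$. Coupling the two queues gives $0\le k(s,t)\le\PP_a(T_s>t)$. Splitting according to the start of the current busy period gives $K+UaK=U$, where $a$ acts by multiplication. On bounded intervals this Volterra equation has the unique solution $K=U-UaU+UaUaU-\cdots$. Hence also $K+KaU=U$, that is, $K(f+aUf)=Uf$. Taking $f=c$, $f=a\rho$ and $f=(1-a)\rho$, we get
\[
\lambda K1=y,\qquad Ka=1-\rho,\qquad K\rho=\rho .
\]
Positivity of $K$ gives $\rho\ge x$ and $y\ge\lambda\rho$, so $\lambda x\le y$.

Next, $\lambda-a\le\lambda n\le\lambda rx$. Therefore
\[
\rho=x+K(\lambda-a)\le(I+\lambda rK)x=(I+\lambda rK)(I-\lambda K)1 .
\]
Apply the positive operator $\sum_{i\ge0}\lambda^iK^i$, which is bounded because $K\rho=\rho$. This gives $\rho\le(1-\lambda)(1+ry)$. Since $x\le\rho$, we obtain $\lambda x\le(1+r)(1-\lambda)y$. Thus $\lambda x\le\sigma y$, which is $x\le\bar x$.

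For the lower bounds, note that $\lambda x\le c\le\gamma x$ with $\gamma=\lambda(1+r)$. Hence $x'\ge-\gamma x$. Choose a constant $T$ such that times $s<t-T$ contribute at most $1/2$ to $Uc(t)$. Then
\[
1-x(t)\le\tfrac12+\gamma Te^{\gamma T}x(t),
\]
which bounds $x$ and $c$ below. The bounds on $b$ and $\beta$ follow from $B\rho=\rho$.

At least half of the mass of $p$ lies on $j\le2r$, and $p_j'\ge\mu p_{j+1}-(\beta+\mu+\delta j)p_j$. Integrating these inequalities over one time unit bounds $p_0$, and hence $\delta$, below. Finally, summing \eqref{eq:mf2} gives $(rx-n)'=-\delta(rx-n)$. The only bounded solution on $\mathbb R$ is zero.
\end{IEEEproof}

We average over time with the weight $\rho$. For bounded stationary functionals $u(t)$ and $h(s,t)$ of the solution, let
\[
\av{u}=\E\int_0^1\rho(t)u(t)\,dt,\qquad \avv{h(s,t)}=\E\int_0^1\rho(s)\,\E_a[h(s,T_s)]\,ds .
\]

\begin{lemma}\label{lem:server}
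For such $u$, assumed uniformly Lipschitz in the second identity,
\begin{equation}\label{eq:transport}
\avv{u(s)-u(t)}=0,\qquad \av{u'}=\avv{a(s)\,(u(s)-u(t))}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:server}
\av{\ln(b/c)}\ge0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $f$ be bounded and stationary. Split according to the integer part of $T_s$ and shift time to obtain
\[
\E\int_0^1f(s)\,\E_a[u(T_s)]\,ds=\E\int_0^1(Bf)(t)\,u(t)\,dt .
\]
The choices $f=\rho$ and $f=a\rho$ give \eqref{eq:transport}, by \eqref{eq:B} and $\E\int_0^1(\rho u)'\,dt=0$. The choice $f=c$, $u=\rho/b$ gives
\[
\avv{\frac{c(s)/\rho(s)}{b(t)/\rho(t)}-1}=0 .
\]
Now use $\ln v\le v-1$ and the first identity in \eqref{eq:transport}.
\end{IEEEproof}

\subsection{The I-Queue Side}\label{sec:iq}

For $\alpha\in(0,\lambda)$, let $p^\alpha$ be the distribution
\[
p^\alpha_j=\frac\alpha\lambda\prod_{i=1}^j\frac{\beta_\alpha}{\mu+(\nu+\alpha)i},
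\]
where $\beta_\alpha>0$ is the unique value that makes the total mass one. It is a constant solution of \eqref{eq:mf2} with $a=\alpha$ and $\beta=\beta_\alpha$. Write $rX(\alpha)$ for its mean, and set
\[
R=n+\ln p_0,\qquad R_\alpha=rX(\alpha)+\ln(\alpha/\lambda).
\]
The quantity $R$ vanishes for a Poisson distribution and measures how unevenly the tokens are spread. The next lemma splits $R-R_\alpha$ into an excess and a deficit. At each time one of the two decays, whatever the token supply $\beta$ is doing.

\begin{lemma}\label{lem:iq}
Let $p$ solve \eqref{eq:mf2} on $\mathbb R$, with $\delta=\nu+\lambda p_0$, bounded mean, and any measurable $\beta$. Suppose that $\beta$ and $p_0$ are bounded above and below by positive constants. Then $p_0>e^{-n}$, and $p_0$ is bounded away from $1$. There is a bounded function $q(z,t)\ge0$, $0<z\le1$, determined by $p(t)$, with $\int_0^1q\,dz=R$ and the following property. If $q^\alpha$ is the function belonging to $p^\alpha$, then
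\[
D^+_\alpha=\int_0^1(q-q^\alpha)^+dz,\qquad D^-_\alpha=\int_0^1(q^\alpha-q)^+dz
\]
are Lipschitz in $t$, uniformly in $\alpha$, and for almost every $t$,
\begin{equation}\label{eq:decay}
(D^+_\alpha)'\le-\delta D^+_\alpha\ \text{ if } a\ge\alpha,\qquad
(D^-_\alpha)'\le-\delta D^-_\alpha\ \text{ if } a\le\alpha .
\end{equation}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{apx:b}.
\end{IEEEproof}

Apply \eqref{eq:decay} to the constant solution $p^{\alpha'}$ with $\alpha'>\alpha$. It gives $q^{\alpha'}\le q^\alpha$. Hence $D^+_\alpha$ is nondecreasing in $\alpha$, and $R_\alpha\ge0$ is nonincreasing. It follows that the continuous function $X$ is strictly decreasing, from $\infty$ at $\alpha=0$ to $0$ at $\alpha=\lambda$.

Flow balance gives $\beta_\alpha=r[\lambda-\alpha+(\nu+\alpha)X(\alpha)]$. So \eqref{eq:phat} is equivalent to $X(\hat a)=1-\lambda$ and $\hat p=p^{\hat a}$, and it has exactly one solution.

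\subsection{The Stationary Distribution}

\begin{theorem}\label{thm:rigid}
If $\nu\ge\nu_0$, every stationary solution satisfies $x\equiv1-\lambda$ and $p\equiv\hat p$ almost surely.
\end{theorem}

\begin{IEEEproof}
Put $\underline y=1-\bar x=\lambda/(\lambda+\sigma)$. Lemmas~\ref{lem:bounds} and~\ref{lem:iq} give $a>\lambda e^{-r\bar x}$, so the hypothesis implies
\begin{equation}\label{eq:key}
(\nu+2a)\,\underline y>\lambda .
\end{equation}
Choose a deterministic interval $J=[a_-,a_+]\subset(0,\lambda)$ whose interior contains $X^{-1}(\bar x)$ and all values of $a(t)$ and $X^{-1}(x(t))$. All integrals in $\alpha$ are restricted to $J$. Define
\[
x_\alpha=\min\{X(\alpha),\bar x\},\qquad y_\alpha=1-x_\alpha,\qquad c_\alpha=\lambda-\alpha y_\alpha,\qquad w(\alpha)=1/c_\alpha .
\]
Here $y_\alpha\ge\underline y$ is nondecreasing, so $w$ is positive and increasing. At time $t$, let $D_\alpha$ stand for $D_\alpha^+$ if $\alpha<a(t)$ and for $D_\alpha^-$ otherwise.

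With $\psi(v)=v-1-\ln v\ge0$ and $x'=b-c$, we have
\begin{equation}\label{eq:split}
\ln(b/c)=w(a)x'+\psi(c/c_a)-\psi(b/c_a).
\end{equation}
We bound the average of the first term in Steps 1 and 2, and absorb the second term in Step~3.

\emph{Step 1: a Lyapunov functional.} For a continuous $g$ of bounded variation on $J$, let
\[
\Lambda_g(t)=g(a_-)R-\int D^-_\alpha\,dg(\alpha)-\int_{a_-}^{a(t)}\frac{g(\alpha)}\alpha\,d\alpha .
\]
This process is bounded, Lipschitz, stationary and linear in $g$. Since $D^+_\alpha-D^-_\alpha=R-R_\alpha$, for every $A\in J$ we have
\begin{equation}\label{eq:Lambda}
\Lambda_g(t)=g(A)R-\int_{\alpha<A}D^+_\alpha\,dg-\int_{\alpha>A}D^-_\alpha\,dg-\int_A^{a(t)}\frac{g(\alpha)}\alpha\,d\alpha-C_g(A),
\end{equation}
where $C_g(A)$ does not depend on $t$. Differentiate with $g=w$ and $A$ fixed, and then set $A=a(t)$. Because $R'-a'/a=rx'$, the inequalities \eqref{eq:decay} give
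\begin{equation}\label{eq:step1}
r\,w(a)x'\le\Lambda_w'-\delta\int D_\alpha\,dw(\alpha).
\end{equation}

\emph{Step 2: the effect of the weight $\rho$.} Let $\kappa_A(\alpha)=(\alpha-A)w(\alpha)$ and
\[
\Gamma(A,t)=\int_{\alpha<A}D^+_\alpha(t)\,d\kappa_A+\int_{\alpha>A}D^-_\alpha(t)\,d\kappa_A+\int_A^{a(t)}\frac{\kappa_A(\alpha)}\alpha\,d\alpha .
\]
All three terms are nonnegative. For the first, $D^+_\alpha$ is nonnegative and nondecreasing in $\alpha$, and $d\kappa_A$ gives each interval $[\alpha,A]$ the mass $(A-\alpha)w(\alpha)\ge0$. For the second, $\kappa_A$ is increasing on $\alpha>A$. For the third, $\kappa_A$ has the sign of $\alpha-A$.

Let $\tilde w(\alpha)=\alpha w(\alpha)$. By \eqref{eq:Lambda} with $g=\kappa_A$,
\[
A\Lambda_w(t)-\Lambda_{\tilde w}(t)=\Gamma(A,t)+C_{\kappa_A}(A).
\]
Apply the second identity in \eqref{eq:transport} to $\Lambda_w$ and the first to $\Lambda_{\tilde w}$:
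\[
\av{\Lambda_w'}=\avv{\Gamma(a(s),s)-\Gamma(a(s),t)}\le\av{\int D_\alpha\,d\kappa_a(\alpha)} .
\]
Together with \eqref{eq:step1}, this gives
\begin{equation}\label{eq:step2}
\av{w(a)x'}\le-\av{\mathcal D},\qquad \mathcal D=\frac1r\int D_\alpha\,d\theta(\alpha),\qquad \theta(\alpha)=\delta\,(w(\alpha)-w(a))-\kappa_a(\alpha).
\end{equation}

\emph{Step 3: a pointwise inequality.} We claim that $\mathcal D\ge\psi(c/c_a)$, with strict inequality unless $x=x_a$. First,
\[
d\theta=w(\alpha)^2\Big[\big((\nu+2a)y_\alpha-\lambda\big)\,d\alpha+(\nu+2a-\alpha)\,\alpha\,dy_\alpha\Big].
\]
By \eqref{eq:key}, this measure dominates a positive multiple of Lebesgue measure.

Next, $R-R_\alpha=r(x-X(\alpha))+\ln(a/\alpha)$. If $x>x_a$, then $D_\alpha\ge r(x-x_\alpha)$ for $X^{-1}(x)<\alpha<a$. If $x<x_a$, then $D_\alpha\ge r(x_\alpha-x)$ for $a<\alpha<X^{-1}(x)$. In both cases, Fubini's theorem and $\theta(a)=0$ give
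\[
\mathcal D\ge-\int_{x_a}^x\theta\big(X^{-1}(\xi)\big)\,d\xi .
\]
On the other hand, $c=\lambda-a(1-x)$ gives
\[
\psi(c/c_a)=\int_{x_a}^xa\Big(w(a)-\frac1{\lambda-a(1-\xi)}\Big)d\xi .
\]
Put $\alpha=X^{-1}(\xi)$, so that $y_\alpha=1-\xi$. The first integrand, $-\theta(\alpha)$, minus the second equals
\[
(a-\alpha)\,w(\alpha)\left[\frac{\nu}{c_a}\cdot\frac{c_\alpha-c_a}{a-\alpha}+\frac{a\,y_\alpha}{\lambda-a\,y_\alpha}-1\right].
\]
The difference quotient is at least $\underline y$, and both $c_a$ and $\lambda-ay_\alpha$ are at most $\lambda-a\underline y$. The bracket is therefore at least $(\nu+a)\underline y/(\lambda-a\underline y)-1$, which is positive by \eqref{eq:key}. Finally, $a-\alpha$ has the sign of $x-x_a$ inside the range of integration. This proves the claim.

\emph{Step 4: equality.} Combining \eqref{eq:server}, \eqref{eq:split} and \eqref{eq:step2},
\[
0\le\av{\ln(b/c)}\le-\av{\mathcal D-\psi(c/c_a)}-\av{\psi(b/c_a)} .
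\]
Both integrands on the right are nonnegative, so they vanish almost everywhere. Hence $x=x_a$, $b=c_a=c$ and $\mathcal D=0$. In particular, $x$ is constant in time.

From $\mathcal D=0$ we get $D_\alpha=0$ for almost every $\alpha$. Letting $\alpha\to a$ from both sides gives $R=R_a$, that is, $x=X(a)$. So $a$ is constant in time as well. Now \eqref{eq:mf1} reads $y=(\lambda-ay)/(1-a)$, which forces $y=\lambda$ and $a=\hat a$. Equation \eqref{eq:mf2} then has the constant coefficients of $\hat p$. Its solution on $\mathbb R$ with bounded mean is unique (Appendix~\ref{apx:b}), so $p=\hat p$.
\end{IEEEproof}

\begin{remark}
The hypothesis $\nu\ge\nu_0$ enters only in Step~3. There the decay in \eqref{eq:decay} must outweigh the loss in Step~2, which comes from the variation of $\rho$.
\end{remark}

\subsection{The Response Time}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Theorems~\ref{thm:limit} and~\ref{thm:rigid} and stationarity,
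\[
\E|p^N_j(0)-\hat p_j|=\E\int_0^1|p^N_j(t)-\hat p_j|\,dt\to0 .
\]
This is part 1). Since $a=\hat a$ and $c=\lambda(1-\hat a)$, the measure \eqref{eq:work} is $\lambda$ times the workload law of the limit queue given that it is busy. It is deterministic and the servers are exchangeable, so part 2) follows.

For the other parts, give each task a uniformly chosen fallback server and a uniform mark in $[0,1]$. Let it visit an empty I-queue exactly when its mark is below $p_0^N(t-)$. Tasks with fallback server $1$ form a Poisson process of rate $\lambda$. While server $1$ is busy, it receives just those among them whose marks are below $p^N_0(t-)$.

Consider a typical busy period of server $1$, that is, use the Palm expectation $\E^0$ of its starting times. Replacing the threshold by $\hat p_0$ produces a busy period of the limit queue. Replacing it by $1$ produces an M/G/1 busy period of load $\lambda$ that contains both. For any $T$, the actual busy period differs from that of the limit queue with probability at most
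\[
\PP(\text{the containing busy period exceeds }T)+\lambda\,\E^0\!\int_0^T|p^N_0(t)-\hat p_0|\,dt .
\]
Let $Z$ be the number of starts in $[0,1]$. It is dominated by a Poisson variable of mean $\lambda(1+r)$, and $\E Z\to\lambda(1-\hat a)>0$. The Palm expectation is at most $\E[Z\int_0^{T+1}|p_0^N-\hat p_0|\,dt]/\E Z$, which tends to zero by the Cauchy--Schwarz inequality. So the typical busy period converges in total variation. Its length and its number of tasks are uniformly integrable, by containment.

The probability that a typical response time lies in a given set is the mean number of such tasks per busy period divided by the mean number of tasks per busy period. This gives part 3). Likewise, given that a server is busy, the probability that it holds at least $i$ tasks is the mean time per busy period spent in that condition divided by the mean length. A server is busy with limiting probability $\lambda$, and the limit queue with probability $\lambda\hat p_0$. This gives part 4).
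\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:delay}]
Under PS or FIFO, extra tasks can only delay the others. The sum of the response times in a busy period is therefore bounded by that of the containing busy period. The latter has finite mean under PS, and under FIFO if $\E S^2<\infty$. So the mean response times converge. The entries of Table~\ref{tab} follow from the Pollaczek--Khinchine formula and from $\PP(\hat Q\ge i)=\hat a^i$ under PS \cite{Kel}.

The ratios $\hat p_j/\hat p_{j-1}$ decrease, so $\hat p_j/\sum_{i\ge j}\hat p_i\ge\hat p_0$ for all $j$. The mean $r(1-\lambda)$ of $\hat p$ is thus at most $(1-\hat p_0)/\hat p_0$. Hence
\begin{equation}\label{eq:p0bound}
\hat p_0\le\frac1{1+r(1-\lambda)},\qquad \frac{\hat a}{1-\hat a}\le\frac1{1+r}\cdot\frac\lambda{1-\lambda}.
\end{equation}
Random routing gives the same formulas with $\lambda$ in place of $\hat a$.
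\end{IEEEproof}

\section{Impact of Token Exchange}\label{sec:impact}

\subsection{Communication Overhead}

An exchange consists of a delete request and a join request, and no task waits for either. There are $\nu(1-\lambda)/\lambda$ exchanges per task. For $r=10$, the ratio simulated in \cite{WFC}, formula \eqref{eq:nu0} gives $\nu_0\approx1.89$, $1.45$ and $0.37$ at loads $0.9$, $0.95$ and $0.99$. These rates amount to about $0.21$, $0.08$ and $0.004$ exchanges per task. For $\lambda\ge0.994$, Theorem~\ref{thm:main} needs no exchange.

\subsection{Probability of Waiting}

Exchange also changes how delay depends on $r$. When $\nu\ge\nu_0$, the limiting probability of waiting under FIFO is $\lambda\hat p_0$ for every $G$.

\begin{corollary}
Fix $\lambda$ and $\nu$, and let $r\to\infty$ in \eqref{eq:phat}. If $\nu=0$, then $\hat p_0$ is of order $1/r$. If $\nu>0$, then
\[
-\frac1r\ln\hat p_0\to(1-\lambda)-\frac\lambda\nu\ln\Big(1+\frac{\nu(1-\lambda)}\lambda\Big)>0 .
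\]
\end{corollary}

\begin{IEEEproof}
At least half of the mass of $\hat p$ lies on $j\le2r$, so $\max_{j\le2r}\hat p_j\ge1/(4r+2)$. For $\nu=0$ the maximum is $\hat p_0$, and \eqref{eq:p0bound} gives the matching upper bound. For $\nu>0$, \eqref{eq:p0bound} gives $\hat p_0\to0$. Hence, uniformly in $j\le2r$,
\[
\frac1r\ln\frac{\hat p_j}{\hat p_0}=\int_0^{j/r}\ln\frac{\lambda+\nu(1-\lambda)}{\lambda+\nu u}\,du+o(1).
\]
The integral is largest at $j/r=1-\lambda$, where it equals the stated limit.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}

When tokens are exchanged at rate two or more, distributed JIQ has an insensitive I-queue distribution and an exact M/G/1 response-time limit, for every load below one and every service distribution with finite mean. Without exchange, the same holds above an explicit load that depends only on $r$. We have not settled the range $0\le\nu<\nu_0$, which includes the unmodified algorithm at moderate loads. Our results concern the steady state and give no rate of convergence.

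\appendix

\subsection{Proof of Theorem~\ref{thm:limit}}\label{apx:a}

\emph{Stability.} We use a busy-period bound as in \cite{FS}. A server starts busy periods with intensity at most $\lambda(1+r)$. Each is dominated by an M/G/1 busy period of load $\lambda$. Let $\tau(v)$ be the mean time that the workload spends above $v$ in the latter, so that $\tau(v)\to0$ as $v\to\infty$. From any initial state, the workload of server $i$ satisfies
\begin{equation}\label{eq:tight}
\limsup_{t\to\infty}\PP(W_i(t)>v)\le\lambda(1+r)\tau(v).
\end{equation}
For fixed $N$, choose $v$ so that, for large $t$, all workloads are at most $v$ with probability at least $1/2$. The system is then empty $v$ time units later with probability at least $e^{-\lambda Nv}/2$. The empty states are finite in number and communicate. The process is therefore regenerative with finite mean cycle length, and has a unique stationary distribution.

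In steady state, each server becomes idle at mean rate at most $\lambda$. A server with $0<W_i\le\epsilon$ becomes idle within time $\epsilon$ with probability at least $e^{-\lambda\epsilon}$. Hence
\begin{equation}\label{eq:small}
\PP(0<W_i\le\epsilon)\le\lambda\epsilon e^{\lambda\epsilon}.
\end{equation}

\emph{Compactness.} Let $b^N(dt)$ put mass $1/N$ at each time a server becomes idle. Its mean intensity is at most $\lambda$, so these measures are tight in the vague topology. The processes $x^N$, $p^N_j$ and $N^{-1}\sum_i\phi(W_i)$, for $\phi\in C^1_c(0,\infty)$, are bounded. Their mean variation on a unit interval is bounded uniformly in $N$. By Helly's theorem they are tight in $L^1_{\rm loc}$.

Take a joint subsequential limit $(x,p,m,b)$, which is stationary, and realize the convergence almost surely. Since $p^N$ has mean $rx^N$, the limit $p(t)$ is a probability vector with mean at most $rx(t)$. By \eqref{eq:tight} and \eqref{eq:small}, no mass of the positive workloads escapes to $0$ or $\infty$. So $m_t$ has mass $y(t)$ for almost every $t$.

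\emph{Servers.} The martingale parts of all the processes above have variance $O(1/N)$ on bounded intervals. Thus $dx=b(dt)-c\,dt$ and, in the sense of distributions in $t$,
\[
\frac d{dt}\int\phi\,dm_t=\int\Big[-\frac{d\phi}{dv}+a\big(\E\phi(v+S)-\phi(v)\big)\Big]m_t(dv)+c\,\E\phi(S).
\]
For given paths $a$ and $c$, this is a linear transport equation with a bounded jump term. Its characteristics leave the domain at $0$, so no boundary condition is needed. Solving along characteristics and iterating the jump term shows that, for $s_0<t$, the measure $m_t$ has two parts. One is \eqref{eq:work} restricted to $s\ge s_0$. The other is what survives of $m_{s_0}$ under the auxiliary queue, killed on emptying. By stationarity and comparison with load $\lambda$, the mean mass of the second part tends to zero as $s_0\to-\infty$. This proves \eqref{eq:work}. Taking total masses gives \eqref{eq:mf1}, and hence $b=Bc$.

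\emph{I-queues.} By \eqref{eq:B}, the measure $b$ has a bounded density. So $b^N((s,t])$ converges locally uniformly in $s$ and $t$. All other changes of $p^N$ are due to arrivals and exchanges, whose total rate is at most $(\lambda+\nu)N$. The paths $p_j^N$ are therefore asymptotically equicontinuous and converge locally uniformly. We may now pass to the limit in
\[
d\bar p^N_j=r\,p^N_{j-1}(t-)\big(b^N(dt)+\nu x^N dt\big)-\big(\mu+(\nu+\lambda p_0^N)j\big)p^N_j\,dt+de^N_j,
\]
where the error $e^N_j$ tends to zero locally uniformly in probability. This gives \eqref{eq:mf2}. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:iq}}\label{apx:b}

\emph{Poisson representation.} Fix the paths $\beta$ and $\delta$. If $\Delta_j$ is the difference between the tails of two solutions of \eqref{eq:mf2}, then $\Delta_0=0$ and
\[
\Delta_j'=\beta(\Delta_{j-1}-\Delta_j)-(\mu+\delta j)(\Delta_j-\Delta_{j+1}).
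\]
Summing gives $(\sum_j|\Delta_j|)'\le-\delta\sum_j|\Delta_j|$. Since $\inf\delta>0$, there is at most one solution on $\mathbb R$ with bounded mean.

Let $Y_t\ge0$ move with velocity $\beta-\delta Y_t$ and jump at rate $\mu$ to $(Y_t-E)^+$, where $E$ is a fresh exponential variable of mean $1$. Copies driven by the same jumps approach each other at rate at least $\delta$. So the process can be started at $-\infty$, and $Y_t\le\bar Y:=\sup\beta/\inf\delta$.

Let $e_j(v)=e^{-v}v^j/j!$ and $\bar e_j=\sum_{i\ge j}e_i$. For $j\ge1$,
\[
\frac{d\bar e_j}{dv}=e_{j-1},\qquad ve_{j-1}=je_j,\qquad \E\,\bar e_j((v-E)^+)=\bar e_{j+1}(v).
\]
Hence $\E e_j(Y_t)$ solves \eqref{eq:mf2}, and $p_j(t)=\E e_j(Y_t)$. In particular, $n=\E Y$ and $p_0=\E e^{-Y}$, and $p(t)$ determines the law of $Y_t$.

The last jump before $t$ occurs at $s$ with density $\mu e^{-\mu(t-s)}$. It lands at $0$ with probability $p_0(s)$, and at $v>0$ with density
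\[
\Pi(v,s)=\E[e^{v-Y_s};\,Y_s>v]\le1 .
\]
Transport these laws to time $t$. This shows that $Y_t$ has a density $f$ on $[0,v^*(t))$, where $v^*(t)=\int_{-\infty}^t\beta(s)e^{-\int_s^t\delta}ds$, and that $f$ is locally bounded above and away from zero in $(v,t)$. Jensen's inequality now gives $p_0>e^{-n}$. If there is no jump in $[t-1,t]$, then $Y_t$ exceeds a positive constant, so $p_0$ is bounded away from $1$.

\emph{Quantile coordinates.} Define $\eta(z,t)$ by $\PP(Y_t>\eta)=z$ for $0<z\le1$, with $\eta(1,t)=0$. We have $\partial_t\PP(Y_t>v)=(\beta-\delta v)f-\mu\Pi$. By the bounds on $f$, the function $\eta$ is locally Lipschitz. The computations below hold almost everywhere, and a subscript $z$ denotes a derivative. Put
\[
\pi=\int_0^ze^{\eta(z)-\eta(u)}du,\qquad V=-\pi\eta_z,\qquad \bar V=\frac1\pi\int_0^z(\eta(u)-\eta(z))\,e^{\eta(z)-\eta(u)}du .
\]
Then $\pi=\Pi(\eta,t)$, $\pi(1)=p_0$, $ze^{-\bar Y}\le\pi\le z$, $V\ge0$ and $0\le\bar V\le\bar Y$. Differentiation gives
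\[
\eta'=\beta-\delta\eta-\mu V,\qquad \pi_z=1-V,\qquad \bar V_z=(V-\bar V)/\pi .
\]
In particular, $\int_0^1V\,dz\le1$.

Let $H=\int_0^ze^{-\eta}du=\pi e^{-\eta}$. By definition, $\int_0^z\eta e^{-\eta}du=H(\eta+\bar V)$. Integration by parts gives $\int_0^zVe^{-\eta}du=H\bar V$. Therefore $H'/H=-\beta+\delta\eta+(\mu+\delta)\bar V$, and
\begin{equation}\label{eq:pi}
(\ln\pi)'=(\mu+\delta)\bar V-\mu V .
\end{equation}
The token supply $\beta$ has dropped out.

Define $q=\psi(z/\pi)$, where $\psi(v)=v-1-\ln v$. It is bounded, and it is the $z$-derivative of
\[
\int_0^z(\eta(u)-\eta(z))\,du+z\ln(\pi/z).
\]
Hence $\int_0^1q\,dz=n+\ln p_0=R$. By \eqref{eq:pi},
\[
q'=-(\mu+\delta)\Big(\frac z\pi-1\Big)\bar V+\mu\Big(\frac z\pi-1\Big)V .
\]
Thus $\int_0^1|q'|\,dz$ is bounded, which proves the Lipschitz claim.

With $\Phi=\bar V+\ln\pi$, the formulas for $\pi_z$ and $\bar V_z$ give
\begin{gather}
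\Phi_z=h(\pi,\Phi):=\frac{1+\ln\pi-\Phi}\pi,\label{eq:Phi}\\
\Big(\frac z\pi-1\Big)\bar V=q+1+\ln z-(z\Phi)_z,\qquad
\Big(\frac z\pi-1\Big)V=q+\ln z+(\pi-z\ln\pi)_z .\nonumber
\end{gather}

\emph{Comparison with an equilibrium.} Mark the objects belonging to $p^\alpha$ by a superscript $\alpha$, and put
\[
d=q-q^\alpha,\qquad \chi=z(\Phi-\Phi^\alpha),\qquad \ell=(\pi-z\ln\pi)-(\pi^\alpha-z\ln\pi^\alpha).
\]
Subtract the equation for $q^\alpha$, in which $\delta$ is replaced by $\nu+\alpha$:
\begin{equation}\label{eq:d}
d'=-\delta d+(\mu+\delta)\chi_z+\mu\ell_z-(a-\alpha)\Big(\frac z{\pi^\alpha}-1\Big)\bar V^\alpha .
\end{equation}
Both $\chi$ and $\ell$ are absolutely continuous on $[0,1]$ and vanish at $z=0$. Since $\pi,\pi^\alpha\le z$, both $d$ and $\ell$ have the sign of $\pi^\alpha-\pi$.

Suppose that $d\ge0$ and $\chi>0$. Then $\pi\le\pi^\alpha$ and $\Phi>\Phi^\alpha\ge\ln\pi^\alpha$. As $\partial h/\partial\pi=(\Phi-\ln\pi)/\pi^2$, equation \eqref{eq:Phi} gives
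\[
\Phi_z\le h(\pi^\alpha,\Phi)=\Phi^\alpha_z-\frac{\Phi-\Phi^\alpha}{\pi^\alpha},
\qquad\text{so}\qquad \chi_z\le(\Phi-\Phi^\alpha)\Big(1-\frac z{\pi^\alpha}\Big)\le0 .
\]
Exchanging the two solutions shows that $\chi_z\ge0$ wherever $d\le0$ and $\chi<0$. Also $\chi_z=0$ almost everywhere on $\{\chi=0\}$. Consequently,
\[
\int_{d>0}\chi_z\,dz\le\int_{\chi<0}\chi_z\,dz=\min\{\chi(1),0\}\le0,\qquad
\int_{d<0}\chi_z\,dz\ge\int_{\chi>0}\chi_z\,dz=\max\{\chi(1),0\}\ge0 .
\]

If $a\ge\alpha$, then $\pi(1)\ge\pi^\alpha(1)$, so $\int_{d>0}\ell_z\,dz=\max\{\ell(1),0\}=0$. The last term of \eqref{eq:d}, with its sign, is nonpositive. Integrating \eqref{eq:d} over $\{d>0\}$ gives $(D_\alpha^+)'\le-\delta D_\alpha^+$.

If $a\le\alpha$, then $\int_{d<0}\ell_z\,dz=\min\{\ell(1),0\}=0$, and the last term is nonnegative. Integrating over $\{d<0\}$ gives $(D_\alpha^-)'\le-\delta D_\alpha^-$. \hfill\IEEEQED

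\end{document}
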